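# Robust Contracting When Search Takes Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal who knows only some of an agent's projects seeks the best worst-case payoff. We solve her problem when each trial takes one period and the parties share a discount factor. Finitely many known projects can be resampled without recall, and unknown projects may come and go. For every discount factor, we characterize all robustly optimal deterministic contracts. One of them is always convertible debt: a loan that accrues interest and turns into equity in installments until the agent delivers. As discounting vanishes, its guarantee converges to the area under a Weitzman index curve. In the same limit, time-independent contracts secure only the largest rectangle under that curve, while a lottery over deadlines secures the full known surplus. We prove parallel limits for infinitely repeated moral hazard with an unknown, evolving technology. In particular, linear contracts are not robustly optimal there when the parties are sufficiently patient.

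## 1 Introduction

An investor who finances research must worry about when a result will arrive as well as how good it will be. The researcher can spend years on long shots that the investor has never heard of, postponing the sound plan that attracted her money. A deadline does not obviously help. He may gamble until it expires, and then neither party benefits from the sound plan. How should the terms of a contract respond to delay when the investor cannot list the ways in which time might be spent?

Two results describe the extremes. In Carroll (2015), the agent acts once, so an unknown project displaces the known ones for good. Equity is then robustly optimal. In Durandard, Vaidya, and Xu (2025), henceforth DVX, search takes no time, so the agent can return to a known project at no loss. With one known project, or with known projects that can be resampled, debt is then robustly optimal and extracts the full known surplus.

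We study the problem between these extremes. The agent tries one project per period and decides whether to present its prize or discard it. Finitely many known projects are always available. The others are unrestricted, apart from bounds on their means and costs, and their availability may depend on the date and on his past work. The principal commits to a nonnegative wage that depends on the prize and its date.

Our main result, Theorem 1, gives the optimal guarantee and all optimal deterministic contracts, for every finite set of known projects and every discount factor. *Convertible debt* is always among them. The agent starts with all the equity and a loan to repay. The loan accrues interest, and as long as he has not delivered, it is exchanged for equity according to a preset schedule. No time-independent contract is optimal, and neither is any contract with a deadline.

The solution has a simple limit. Let $r(\theta)$ be the highest Weitzman index among the known projects after their costs are divided by $\theta$, truncated at zero. Theorem 2 shows that, as the discount factor tends to one, the best guarantees are as follows.

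| Contracts allowed | Limiting guarantee | Achieved by |
|---|---|---|
| Deterministic, time-independent | $\max_\theta(1-\theta)r(\theta)$ | Equity |
| Deterministic | $\int_0^1 r(\theta)\,d\theta$ | Convertible debt |
| Lotteries over contracts | $r(1)$, the full known surplus | Capped earnout with a random deadline |

The first value is the largest rectangle under the index curve, and the second is the area under it. Their ratio can be arbitrarily large.

The same reasoning applies when the agent produces in every period instead of delivering one prize. This is the infinitely repeated version of Carroll's problem, with a long-lived agent and a technology that may evolve. Theorem 3 shows that Carroll's guarantee is again a rectangle, that the best deterministic guarantee converges to the corresponding area, and that lotteries approach the full known surplus. When the known projects are riskless, it gives an exactly optimal contract at every discount factor.

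**Related Literature.** The closest papers are DVX and Carroll (2015). From DVX we take the question, the resampling environment of their Proposition 3, and the insight that the agent's option to return to a known project protects the principal. From Carroll we take two proof devices: a separation argument, and worst cases that are free, diluted versions of known actions. Walton and Carroll (2022) give general conditions for linearity. Antić (2021) obtains mixtures of debt and equity in a static model by bounding unknown technologies from below.

Earlier work on dynamic contracting with unknown actions has supported linear contracts. Chassang (2013) constructs limited-liability contracts that track their performance. Liu (2022) proves their optimality when the principal faces a sequence of short-lived agents. Our agent is long-lived and our principal commits, so current failure can change his future share. Miao and Rivera (2016) study a different kind of dynamic ambiguity, concerning the distribution of cash flows. Kambhampati (2023) and Peng and Tang (2024) show that randomization helps in the static problem. Our results on lotteries use their idea of comparing the agent's behavior across realized contracts.

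Several ingredients have Bayesian precedents. Rewards that decline with delay appear in Bergemann and Hege (1998), and credit lines in DeMarzo and Sannikov (2006) and DeMarzo and Fishman (2007). Radner (1985) shows that patience restores efficiency when the technology is known. Our multipliers accumulate over time as in Marcet and Marimon (2019). Ezra, Feldman, and Schlesinger (2024) and Hoefer, Schecker, and Schewior (2024) study contracts for search over fully known projects.

## 2 Model

A principal (she) and an agent (he) are risk-neutral and discount by $\beta\in(0,1)$. Dates are $t=0,1,\dots$. A project $a$ consists of a cost $c_a\ge0$ and a prize distribution $F_a$ on $\mathbb R_+$ with finite mean $m_a$.

The principal knows a finite set of projects $\mathcal A_0$. It contains the *idle* project, which has zero cost and zero prize. Its other members have positive cost, and at least one has $m_a>c_a$. Write

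$$\bar m=\max_{a\in\mathcal A_0}m_a,\qquad \underline\alpha=\min\{c_a/m_a: a\in\mathcal A_0,\ m_a>0\}\in(0,1).$$

The true *technology* $\mathcal A$ is a Markov decision process whose state only the agent observes. Each state offers a list of projects that includes $\mathcal A_0$. Choosing $a$ produces a prize with conditional distribution $F_a$, together with a new state that may depend arbitrarily on the current state, the choice, and the prize. The state space is standard Borel, the initial state is given, and all primitives are measurable. Within each technology, list lengths, costs, and means are bounded. Unknown projects can thus be temporary opportunities or stages of a longer research program.

A *contract* is a sequence of measurable functions $w_t:\mathbb R_+\to\mathbb R_+$ with $w_t(y)\le K(1+y)$ for some constant $K$. Play proceeds as follows.

1. The principal commits to $w$.
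2. At each date, the agent chooses a project, pays its cost, and observes its prize. He then presents that prize, presents zero, or discards the prize and continues.
3. Presenting $y$ at date $\tau$ ends the game. The agent receives $w_\tau(y)$ and the principal receives $y-w_\tau(y)$.

If he never presents, then $\tau=\infty$ and terms multiplied by $\beta^\tau$ are zero. Standard discounted dynamic programming applies: optimal strategies exist, and a strategy is optimal exactly when it almost surely attains the maximum in the Bellman equation.

As in DVX, the agent's ties are resolved in the principal's favor. Define

$$V_P(w\mid\mathcal A)=\sup_{\sigma\text{ optimal}}\mathbb E_\sigma\big[\beta^\tau(y-w_\tau(y))\big],\qquad V_P(w)=\inf_{\mathcal A}V_P(w\mid\mathcal A),\qquad V_P=\sup_wV_P(w).$$

A contract is *robustly optimal* if $V_P(w)=V_P$. Contracts are deterministic unless we speak of a *lottery*, which is a finitely supported distribution over contracts. The agent learns its realization before date $0$. Its guarantee is the infimum over $\mathcal A$ of the expected value of $V_P(w\mid\mathcal A)$.

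## 3 Optimal Contracts

### 3.1 Agent's Response to a Contract

The principal cannot predict the agent's search, but she can compute his *fallback value* $U_t=U_t(w)$, the payoff from using only known projects from date $t$ onward. It is the unique bounded solution of

$$U_t=\max_{a\in\mathcal A_0}\Big\{\mathbb E_a\max\{w_t(y),\,w_t(0),\,\beta U_{t+1}\}-c_a\Big\}.\tag{1}$$

He can switch to this plan at any date, and his costs are nonnegative. Every optimal strategy in every technology therefore satisfies

$$\mathbb E\big[\beta^\tau w_\tau(y)\mathbf 1_{\tau\ge t}\big]\ \ge\ \beta^tU_t\,\mathbb P(\tau\ge t)\qquad\text{for all }t.\tag{2}$$

An agent who owns a share $\theta$ of the prize ranks strategies as a sole owner would with costs divided by $\theta$. This motivates the *index curve*

$$r(\theta)=\min\big\{x\ge0:\ \mathbb E_a[y-x]^+\le c_a/\theta\ \text{ for all }a\in\mathcal A_0\big\}.\tag{3}$$

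It is continuous, zero on $(0,\underline\alpha]$, and strictly increasing on $[\underline\alpha,1]$. Its endpoint $r(1)$ is the highest index in the sense of Weitzman (1979). This is the known surplus without discounting, and it is the optimal guarantee in Proposition 3 of DVX.

### 3.2 Characterization of Optimal Contracts

A *schedule* is a sequence of shares $1=\alpha_{-1}\ge\alpha_0\ge\alpha_1\ge\dots\ge\underline\alpha$. Its *valuations* $Q_t=Q_t(\alpha)$ are the unique bounded solution of

$$Q_t=\max_{a\in\mathcal A_0}\Big\{\mathbb E_a\max\{y,\beta Q_{t+1}\}-c_a/\alpha_t\Big\}.\tag{4}$$

Thus $Q_t$ is a sole owner's value from searching the known projects when each date's costs are divided by that date's share. Define

$$G(\alpha)=\sum_{t\ge0}\beta^t(\alpha_{t-1}-\alpha_t)Q_t,\qquad z_t=\frac1{\alpha_t}\sum_{i>t}\beta^{i-t}(\alpha_{i-1}-\alpha_i)Q_i,\qquad u_t=\alpha_t(Q_t-z_t).\tag{5}$$

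The formula for $z_t$ also applies at $t=-1$, where it gives $z_{-1}/\beta=G(\alpha)$. The **convertible debt contract** with schedule $\alpha$ is

$$w^\alpha_t(y)=\alpha_t[y-z_t]^+.$$

**Lemma 1.** *Fix a schedule and let $\gamma_t=1/\alpha_t-1/\alpha_{t-1}\ge0$. For all $t\ge0$:*

*(a) $0\le\beta Q_{t+1}\le Q_t\le r(\alpha_t)$, and $Q_t>0$ if and only if $\alpha_t>\underline\alpha$.*

*(b) The following identities hold:*

$$u_t=\alpha_t(Q_t-z_t)=\alpha_{t-1}\big(Q_t-z_{t-1}/\beta\big),\tag{6}$$

$$z_{t-1}/\beta=z_t+\gamma_tu_t.\tag{7}$$

*(c) $u_t\ge\underline\alpha Q_t$ and $U_t(w^\alpha)=u_t$.*

*Proof.* (a) The idle project gives the first two inequalities. By (3), the constant $r(\alpha_t)$ is a supersolution of (4) from date $t$ onward, which gives the third. If $\alpha_t=\underline\alpha$, then $r(\alpha_t)=0$. Otherwise $Q_t\ge\max_a(m_a-c_a/\alpha_t)>0$.

(b) By (5), $\alpha_{t-1}z_{t-1}/\beta=(\alpha_{t-1}-\alpha_t)Q_t+\alpha_tz_t$. This is (6), and eliminating $Q_t$ gives (7).

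(c) By (6) and (a),

$$u_t-\beta u_{t+1}=\alpha_t(Q_t-\beta Q_{t+1})\ge\underline\alpha(Q_t-\beta Q_{t+1}).$$

Taking the discounted sum gives $u_t\ge\underline\alpha Q_t\ge0$. Consequently,

$$\max\{w^\alpha_t(y),\beta u_{t+1}\}=\alpha_t\big(\max\{y,\beta Q_{t+1}\}-z_t\big).$$

By (4), the bounded sequence $(u_t)$ solves (1). ∎

Equation (6) explains the name of the contract. The agent enters date $t$ with share $\alpha_{t-1}$ and debt $z_{t-1}/\beta$, including interest. Part of the debt is then exchanged for equity, on terms that are fair if the venture is worth $Q_t$. Initially he owns all the equity and owes $G(\alpha)$. The next result says that, in expectation, the principal always recovers this amount.

**Proposition 1.** *For every schedule, $V_P(w^\alpha)\ge G(\alpha)$. The bound holds for every optimal strategy of the agent.*

*Proof.* If $z_t>0$, then $Q_i>0$ for some $i>t$, so $u_{t+1}>0$ by Lemma 1. The agent therefore never presents a prize below $z_t$, which would pay nothing. Every presented prize satisfies $w_\tau(y)\le\alpha_\tau(y-z_\tau)$, or equivalently

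$$y-w_\tau(y)\ \ge\ z_\tau+\Big(\sum_{t\le\tau}\gamma_t\Big)w_\tau(y).$$

Discounting, taking expectations, and applying (2) at each date with weight $\gamma_t$ yields

$$\mathbb E\big[\beta^\tau(y-w_\tau(y))\big]\ \ge\ \mathbb E\Big[\beta^\tau z_\tau+\sum_{t\le\tau}\beta^t\gamma_tu_t\Big].$$

By (7), the expression in brackets equals $G(\alpha)$ for every value of $\tau$, including infinity. ∎

Our main result shows that no contract does better, and identifies those that do as well.

**Theorem 1.** *For every $\beta\in(0,1)$ and every known set $\mathcal A_0$ as in Section 2,*

$$V_P=\max_\alpha G(\alpha),$$

*and $w^\alpha$ is robustly optimal for every maximizing schedule. A contract $w$ is robustly optimal if and only if, for some maximizing schedule, it satisfies the following conditions at every date.*

1. ***Convertible Debt bound (CD):*** $\ w_t(y)\le\max\{\alpha_t(y-z_t),\ \beta u_{t+1}\}$ *for all $y\ge0$.*
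2. ***Fallback Value condition (FV):*** $\ U_t(w)=u_t$.

*Moreover, $u_t>0$ at every date, so no optimal contract stops paying after a deadline.*

*Proof.* See Appendix A.1. ∎

CD and FV are the dynamic counterparts of the two conditions in Theorem 1 of DVX. CD limits the wage on every prize that the agent strictly prefers to his fallback. FV fixes the rent he can secure with known projects. That rent is zero in DVX. Here it must be positive, since an agent with nothing at stake does not mind delay.

The harder direction of the proof starts from an arbitrary contract. We show that nature can implement, up to any finite horizon, finite lotteries over delivery dates and acceptable prizes that satisfy (2) strictly. Each date's constraint then has a nonnegative multiplier. A wage paid at date $t$ relaxes all constraints up to $t$, so the multipliers accumulate. The reciprocal of one plus their running sum is the agent's declining share.

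**Why neither debt nor equity?** Call a contract *time-independent* if $w_t$ does not depend on $t$. Let $\bar Q(\theta)$ be the valuation under the constant schedule $\alpha_t=\theta$, whose contract is the equity contract $w_t(y)=\theta y$.

**Proposition 2.** *Fix $\beta\in(0,1)$.*

*(a) Every time-independent debt contract $[y-z]^+$ guarantees zero.*

*(b) Equity is optimal among time-independent contracts, with guarantee $\max_\theta(1-\theta)\bar Q(\theta)$.*

*(c) This guarantee is strictly below $V_P$.*

*Proof.* See Appendix A.2. ∎

Debt fails because the agent may repeat a free long shot whose upside is his, while the principal waits for repayment. Equity avoids this, but the principal takes her entire stake at the single low valuation that the stake induces. Gradual conversion lets her take early slices at higher valuations. The formula for $G$ resembles the revenue of a seller who marks down a price over time, as in Lazear (1986).

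### 3.3 Patient Parties

**Theorem 2.** *Fix $\mathcal A_0$ and let $\beta\to1$.*

*(a) The best guarantee of a time-independent contract converges to $\max_\theta(1-\theta)r(\theta)$.*

*(b) $V_P$ converges to $\int_0^1r(\theta)\,d\theta$, and it never exceeds this value.*

*(c) The supremum of the guarantees of lotteries converges to $r(1)$. It suffices to use one capped-earnout wage, $\min\{\bar w,[y-z]^+\}$, with a uniformly random deadline.*

*Proof.* See Appendix A.3. ∎

The three limits are strictly ordered, since $r$ is continuous, nondecreasing, zero near $0$, and positive at $1$. For a riskless project with prize $m$ and cost $c$, they are

$$(\sqrt m-\sqrt c)^2,\qquad m-c-c\ln(m/c),\qquad m-c.$$

With $m=4$ and $c=1$, these are $1$, about $1.61$, and $3$.

The gain over equity has no uniform bound. Take riskless projects with $c_j=4^j$ and $m_j=4^j+2^{j+1}$ for $j=1,\dots,k$. The rectangle is $\max_j(\sqrt{m_j}-\sqrt{c_j})^2<1$. Since $r(\theta)\ge2^j$ whenever $1-\theta\le1/(2^j+1)$, the area is at least $\sum_j2^{j-1}/(2^j+1)\ge k/3$.

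Part (b) shows that full extraction by a deterministic contract does not survive in our model, however slight the discounting. Part (c) restores it in the limit. If the agent is likely to reach a deadline empty-handed, one more period is valuable to him, because he can spend it on a known project. His total payoff is capped, so in any one technology this can be true of only a few deadlines.

### 3.4 Discussion of Assumptions

**Changing opportunities.** The upper bounds in Theorem 1 and Proposition 2(b) use research programs that lapse if abandoned. Section 4.2 shows that the area formula also holds when unknown projects depend only on the date. We do not claim these upper bounds when the principal knows that the same projects are available in every state.

**Resampling and recall.** Resampling keeps the fallback available after every history. Proposition 1 remains valid, with the same proof, if the agent can recall discarded prizes. The matching upper bound is proved only without recall.

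**Commitment.** The principal evaluates the worst case once, when she commits. We do not consider renegotiation or messages. Under a lottery, the technology cannot depend on the realized contract, although the agent's strategy can.

## 4 Extensions

### 4.1 Repeated Production

Suppose now that the relationship never ends. Each date's prize $y_t$ is public and accrues to the principal. Technologies are as before. A contract specifies measurable wages

$$0\le w_t(y_0,\dots,y_t)\le K\Big(1+t+\sum_{i\le t}y_i\Big)$$

for some $K$, so compensation can be deferred. Multiply both parties' discounted payoffs by $1-\beta$, and let $V_P^R$ be the supremum of the guarantees of deterministic contracts. The index curve is replaced by

$$s(\theta)=\max_{a\in\mathcal A_0}\{m_a-c_a/\theta\}.$$

The linear contract $w_t=\theta y_t$ guarantees exactly $(1-\theta)s(\theta)$. Indeed, the agent can secure $\theta s(\theta)$, so average output is at least $s(\theta)$. Conversely, a free riskless project with a slightly higher prize displaces all known projects. The best linear guarantee is therefore the rectangle $\max_\theta(1-\theta)s(\theta)$, which is Carroll's static value.

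A **ladder contract** has rungs $j=0,1,\dots$, with shares $\theta_j$, coupons $z_j$, and a common credit limit $B\ge0$. The agent enters each rung with no arrears. On rung $j$ with arrears $e$, a prize $y$ yields

$$\text{the wage }\ \theta_j[y-z_j-e]^+\qquad\text{and new arrears }\ [e+z_j-y]^+.$$

If the new arrears exceed $B$, they are written off and he starts the next rung at the next date. With declining shares, default is settled by a transfer of equity to the principal.

**Theorem 3.** *In the repeated production model:*

*(a) For every $\beta$,*

$$V_P^R\le\max_\alpha\sum_{t\ge0}\beta^t(\alpha_{t-1}-\alpha_t)s(\alpha_t).$$

*If all known projects are riskless, equality holds and a ladder contract with $B=0$ is robustly optimal.*

*(b) For any $\mathcal A_0$, $\lim_{\beta\to1}V_P^R=\int_0^1s(\theta)\,d\theta$, and ladder contracts attain this limit. Hence linear contracts are strictly suboptimal for all $\beta$ sufficiently close to one.*

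*(c) As $\beta\to1$, the supremum of the guarantees of lotteries converges to the full known surplus $s(1)$.*

*Proof.* See Appendix A.5. ∎

The credit line in (b) prevents ordinary bad luck on a known project from triggering default. With risky known projects and a fixed discount factor, we do not identify an exactly optimal contract in this extension.

### 4.2 Simple Unknown Projects

Return to search. Call a technology *simple* if it adds to $\mathcal A_0$ at most one free project at each of finitely many dates, and that project depends only on the date. There is then no learning and no dependence on past work.

**Proposition 3.** *If the principal considers only simple technologies, her optimal deterministic guarantee lies between $V_P$ and $\int_0^1r(\theta)\,d\theta$. It therefore converges to this integral as $\beta\to1$.*

*Proof.* See Appendix A.4. ∎

## 5 Convertible Claims in Practice

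Venture investors commonly hold senior claims together with equity rights, and founders' stakes often depend on performance (Kaplan and Strömberg, 2003). Our model offers one reason to combine these features. Equity protects the investor against long shots. The senior claim lets her collect more from an early success while leaving the founder a large marginal share. Conversion moves her from the second form of protection toward the first as time passes.

The model omits control rights, new financing rounds, and learning about the known projects. The last omission distinguishes its prediction from that of experimentation models: the founder is diluted after a delay even though the known projects are exactly as promising as before.

## Appendix A: Proofs Omitted from Main Text

### A.1 Proof of Theorem 1

Schedules form a compact set in the product topology. By (4), valuations are nondecreasing in each share, and

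$$|Q_t(\alpha)-Q_t(\alpha')|\le\Big(\max_ac_a\Big)\sum_{i\ge t}\beta^{i-t}\,|1/\alpha_i-1/\alpha_i'|.$$

Since $Q_t\le r(1)$, the function $G$ is continuous and attains its maximum. The maximum is positive, as any constant schedule in $(\underline\alpha,1)$ shows.

**Lemma 2.** *A maximizing schedule has the following properties.*

*(a) $\alpha_0<1$.*

*(b) $\alpha_t>\underline\alpha$ for all $t$.*

*(c) If $t\ge1$ and $Q_{t-1}=m_a-c_a/\alpha_{t-1}$ for some $a\in\mathcal A_0$, then $\alpha_t<\alpha_{t-1}$.*

*Proof.* (a) If $\alpha_0=1$, deleting this entry and moving later entries forward multiplies $G$ by $1/\beta$.

(b) Suppose $t$ is the first date with $\alpha_t=\underline\alpha$. All terms of $G$ from $t$ onward vanish. Raising $\alpha_t$ into $(\underline\alpha,\alpha_{t-1})$ makes term $t$ positive and lowers no other term.

(c) Under the hypothesis, no change to the shares from $t$ onward can lower $Q_{t-1}$, and hence none can lower an earlier valuation. Suppose $\alpha_t=\alpha_{t-1}$. If the terms of $G$ from $t$ onward have a positive sum, deleting entry $t$ multiplies that sum by $1/\beta$. If their sum is zero, replacing the tail by a constant in $(\underline\alpha,\alpha_{t-1})$ makes it positive. Either change raises $G$. ∎

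Lemmas 1 and 2(b) give the last assertion of the theorem.

**Part 1: CD and FV imply $V_P(w)\ge G(\alpha)$.** In any technology, select an optimal strategy that presents only when doing so is strictly better than continuing. By FV, continuing from date $t$ is worth at least $\beta u_{t+1}$. By CD, every presented prize therefore satisfies $w_\tau(y)\le\alpha_\tau(y-z_\tau)$. The calculation in Proposition 1 now applies.

**Part 2: No contract guarantees more than $\max G$.** Fix $w$ with $V=V_P(w)>-\infty$, and fix an integer $N\ge0$. Put

$$\varepsilon_N=\frac{\beta^N\bar m}{1-\beta},\qquad O_t=\max\{w_t(0),\beta U_{t+1}\}.$$

Let $T$ be the first date $t\le N$ with $w_t(0)>\beta U_{t+1}$, or $N$ if there is none. Thus $O_t=\beta U_{t+1}$ for $t<T$.

*Step 1: Outcomes.* Call $(t,y)$ a *success* if $t\le T$ and $w_t(y)>O_t$. This requires $y>0$. Let $\ell$ be the last date at which a success exists, with $\ell=-1$ if there is none. Add one further outcome, *failure*. Assign each outcome a date $\tau$ and payoffs $A$ and $P$:

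| Outcome | $\tau$ | $A$ | $P$ |
|---|---|---|---|
| Success $(t,y)$ | $t$ | $\beta^tw_t(y)$ | $\beta^t(y-w_t(y))$ |
| Failure | $T$ | $\beta^TO_T$ | $\varepsilon_N-\beta^TO_T$ |

Failure represents an agent who draws zero at date $\ell$ and has only known projects afterward. If $\ell=-1$, he has only known projects from the start.

At dates in $(\ell,T]$ no success exists, so such an agent uses no costly project and $U_t=O_t$. His payoff, discounted to date $0$, is therefore $\beta^TO_T$. If $T<N$, he stops by date $T$. In all cases he can present a positive prize only after date $N$, so the expected discounted prize is at most $\varepsilon_N$. The entry $P$ thus bounds the principal's payoff from above.

*Step 2: Implementing lotteries.* For a finitely supported distribution $\nu$ over outcomes, define

$$g_t(\nu)=\mathbb E_\nu\big[(A-\beta^tU_t)\mathbf 1_{\tau\ge t}\big],\qquad t=0,\dots,\ell.$$

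We claim that

$$g_t(\nu)>0\text{ for all }t\le\ell\quad\Longrightarrow\quad\mathbb E_\nu P\ge V.\tag{8}$$

The hypothesis ensures that $\nu(\tau\ge t)>0$ for $t\le\ell$. Give the agent a program with stages $0,\dots,\ell$. Stage $t$ is a free project, offered at date $t$, that yields each success prize $y$ with probability $\nu(t,y)/\nu(\tau\ge t)$ and zero otherwise. The program ends after a positive prize or any choice of a known project.

Following the program from stage $t$ is worth $W_t=\beta^{-t}\mathbb E_\nu[A\mid\tau\ge t]>U_t$. Choosing a known project is worth at most $U_t$. After a success, presenting it is strictly best because $w_t(y)>O_t$. After a zero at $t<\ell$, continuing is strictly best because $\beta W_{t+1}>\beta U_{t+1}\ge w_t(0)$. By backward induction, every optimal strategy generates $\nu$. This proves (8).

Some $\nu$ satisfies the hypothesis of (8). To see this, note that whenever a success exists at $t$, some success satisfies $w_t(y)>U_t$. This is immediate if $U_t=O_t$. Otherwise it follows from (1), since the maximizing project has positive cost.

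Now construct the stages backward. At $\ell$, deliver such a prize surely. At an earlier date with a success, deliver such a prize with probability close to, but below, one. At a date without a success, deliver zero, so that $W_t=\beta W_{t+1}>\beta U_{t+1}=U_t$. Then $W_t>U_t$ at every stage.

*Step 3: Multipliers.* By (8), the convex set of vectors $(\mathbb E_\nu P,g_0(\nu),\dots,g_\ell(\nu))$ is disjoint from $(-\infty,V)\times(0,\infty)^{\ell+1}$. Separation gives nonnegative numbers $\eta,\lambda_0,\dots,\lambda_\ell$, not all zero, such that

$$\eta\,\mathbb E_\nu P-\sum_t\lambda_tg_t(\nu)\ge\eta V\qquad\text{for all }\nu.$$

The distribution constructed in Step 2 rules out $\eta=0$, so normalize $\eta=1$. Set $\lambda_t=0$ for $\ell<t\le T$. For $-1\le t\le T$, define

$$\Lambda_t=1+\sum_{i\le t}\lambda_i,\qquad \beta^t\tilde z_t=V-\varepsilon_N-\sum_{i\le t}\beta^i\lambda_iU_i.$$

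Applying the separation inequality to point masses gives

$$\tilde z_t+\Lambda_tw_t(y)\le y\ \text{ for every success }(t,y),\qquad \tilde z_T+\Lambda_TO_T\le0.\tag{9}$$

*Step 4: A schedule.* For $0\le t\le T$, put

$$\tilde Q_t=\tilde z_t+\Lambda_tU_t=\tilde z_{t-1}/\beta+\Lambda_{t-1}U_t,\tag{10}$$

and put $\tilde Q_{T+1}=0$. Then $\tilde z_t+\Lambda_tO_t\le\beta\tilde Q_{t+1}$, by (10) for $t<T$ and by (9) for $t=T$. Multiply (1) by $\Lambda_t$, add $\tilde z_t$, and use (9) to obtain

$$\tilde Q_t\le\max_{a\in\mathcal A_0}\Big\{\mathbb E_a\max\{y,\beta\tilde Q_{t+1}\}-\Lambda_tc_a\Big\}.\tag{11}$$

Define the schedule $\alpha^N_t=\max\{1/\Lambda_t,\underline\alpha\}$ for $t\le T$, and $\alpha^N_t=\underline\alpha$ afterward. Comparing (11) with (4) by backward induction gives $\tilde Q_t\le Q_t(\alpha^N)$.

Eliminating $U_t$ from (10) gives

$$\frac{\tilde z_{t-1}}{\beta\Lambda_{t-1}}-\frac{\tilde z_t}{\Lambda_t}=d_t\tilde Q_t,\qquad\text{where }d_t=\frac1{\Lambda_{t-1}}-\frac1{\Lambda_t}\ge0.$$

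Multiply by $\beta^t$ and sum. Since $\tilde z_T\le0$,

$$V-\varepsilon_N\le\sum_{t\le T}\beta^td_t\tilde Q_t=G(\alpha^N)-\sum_{t\le T}\beta^td_t\big(Q_t(\alpha^N)-\tilde Q_t\big).\tag{12}$$

The equality holds because $Q_t(\alpha^N)>0$ implies both $t\le T$ and $d_t=\alpha^N_{t-1}-\alpha^N_t$. Letting $N\to\infty$ gives $V\le\max G$. Together with Proposition 1, this proves $V_P=\max G$.

**Part 3: Optimality implies CD and FV.** Suppose $V=\max G$. Take a subsequence along which $\alpha^N$ converges to a schedule $\alpha$. By (12), $\alpha$ is a maximizer.

By Lemma 2(b), for each fixed $t$ and all large $N$ in the subsequence, we have $\alpha^N_{t+1}>\underline\alpha$. Hence $t<T$, $O_t=\beta U_{t+1}$, and $\Lambda_t=1/\alpha_t^N$. The numbers $\tilde z_t$ and $\tilde Q_t$ therefore converge, and we keep the same notation for their limits.

The limits satisfy (10), (11), and the first inequality in (9), with $\Lambda_t=1/\alpha_t$. They also satisfy $\tilde Q_t\le Q_t$. By (12), equality holds whenever $\alpha_t<\alpha_{t-1}$.

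We show that equality holds at every date. It holds at date $0$ by Lemma 2(a). Suppose $\tilde Q_{t-1}=Q_{t-1}$ but $\tilde Q_t<Q_t$. For a project $a$ attaining the maximum in (11) at date $t-1$,

$$Q_{t-1}\le\mathbb E_a\max\{y,\beta\tilde Q_t\}-\frac{c_a}{\alpha_{t-1}}\le\mathbb E_a\max\{y,\beta Q_t\}-\frac{c_a}{\alpha_{t-1}}\le Q_{t-1}.$$

Thus $y\ge\beta Q_t$ almost surely under $F_a$, and $Q_{t-1}=m_a-c_a/\alpha_{t-1}$. Lemma 2(c) gives $\alpha_t<\alpha_{t-1}$, which forces $\tilde Q_t=Q_t$, a contradiction.

Finally, $\tilde z_{-1}=\beta V=z_{-1}$. If $\tilde z_{t-1}=z_{t-1}$, comparing (10) with (6) gives $U_t=u_t$ and then $\tilde z_t=z_t$. Induction proves FV. The first inequality in (9) is then CD. ∎

### A.2 Proof of Proposition 2

**Proof of (a).** Debt never gives the principal a negative payoff. Add a free project, available at every date, that yields $Y$ with probability $k/Y$ and zero otherwise, where $Y\ge\max\{k,2z\}$. The agent's value $W$ is at least $k/2$. For large $k$, every costly known project has $\mathbb E_a[w(y)-\beta W]^+<c_a$ and is never used. The principal then earns at most $zk/((1-\beta)Y)$. Let $Y\to\infty$.

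**Proof of (b).** Proposition 1 gives the lower bound for equity. Fix a time-independent contract $w$, with fallback value $U$, and let $O=\max\{w(0),\beta U\}$. If no costly project attains the maximum in (1), the principal earns at most zero when only known projects are available. Otherwise choose such a project $a$ and put

$$S=\{y:w(y)>O\},\qquad p=F_a(S),\qquad g=\mathbb E_a[w(y)-O]^+,\qquad q_0=1-c_a/g.$$

Then $U-O=g-c_a=q_0g\ge0$. For $q$ slightly above $q_0$, offer a free project that, with probability $q$, draws $y$ from $F_a$ and yields $y\mathbf 1_S$. Otherwise it yields zero. It remains available until it yields a positive prize or the agent chooses a known project.

Since $O+qg>U$, the agent strictly prefers this project, and he presents any positive prize. If $w(0)\le\beta U$, he continues after a zero, and we set $b=\beta$. Otherwise, for $q$ close to $q_0$, he stops after a zero, and we set $b=0$. Letting $q\downarrow q_0$ gives $V_P(w)\le X-U$, where the limiting discounted prize $X$ solves

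$$(1-b)X=q_0\,\mathbb E_a[(y-bX)\mathbf 1_S].$$

If $q_0=0$, then $X=0$ and we are done. Otherwise $X>0$, and we set $\theta=q_0g/((1-b)X)$. Since $(1-b)U\ge U-O=q_0g$, we have $V_P(w)\le(1-\theta)X$. We may therefore assume $\theta<1$.

The definition of $\theta$ gives $g=\theta\,\mathbb E_a[(y-bX)\mathbf 1_S]$ and $(1-b)X=(g-c_a)/\theta$. Hence

$$X\le\mathbb E_a\max\{y,\beta X\}-c_a/\theta.$$

This implies $\theta>\underline\alpha$ and $X\le\bar Q(\theta)$, as required.

**Proof of (c).** Let $\theta\in(\underline\alpha,1)$ be an optimal equity share, let $Q=\bar Q(\theta)>0$, and let $a$ attain the maximum in (4). Put $p=F_a(y>\beta Q)>0$ and $d=1-\beta+\beta p$. Keeping this project and acceptance rule fixed shows that

$$\bar Q(\theta')\ge\frac{\mathbb E_a[y\mathbf 1_{y>\beta Q}]-c_a/\theta'}d,$$

with equality at $\theta'=\theta$. Thus $\theta$ also maximizes $1-\theta'$ times the right side. The first-order condition is $(1-\theta)c_a/\theta^2=dQ$.

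Now take $\alpha_0=\theta+\varepsilon$ and $\alpha_t=\theta$ for $t\ge1$. Then

$$G(\alpha)\ge(1-\theta-\varepsilon)\Big(Q+\frac{c_a}\theta-\frac{c_a}{\theta+\varepsilon}\Big)+\beta\varepsilon Q.$$

At $\varepsilon=0$, the right side equals $(1-\theta)Q$ and has derivative $(-1+d+\beta)Q=\beta pQ>0$. ∎

### A.3 Proof of Theorem 2

For $\theta>\underline\alpha$, choose a costly project with $\mathbb E_a[y-r(\theta)]^+=c_a/\theta$, and let $p_\theta=F_a(y>r(\theta))>0$. One trial that accepts prizes above $r(\theta)$ has expected return $p_\theta r(\theta)$, net of the cost $c_a/\theta$. If a schedule equals $\theta$ for $L$ dates starting at $t$, repeating this trial gives

$$Q_t\ge\beta^L\big(1-(1-p_\theta)^L\big)r(\theta).\tag{13}$$

**Proof of (a).** Lemma 1 gives $\bar Q(\theta)\le r(\theta)$, and (13) gives $\bar Q(\theta)\to r(\theta)$ for each $\theta$. Apply Proposition 2(b).

**Proof of (b).** Lemma 1 and the monotonicity of $r$ give

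$$G(\alpha)\le\sum_t(\alpha_{t-1}-\alpha_t)r(\alpha_t)\le\int_0^1r(\theta)\,d\theta.$$

Conversely, fix $1=\theta_0>\theta_1>\dots>\theta_k>\underline\alpha$. Hold each of $\theta_1,\dots,\theta_{k-1}$ for $L$ dates, and then hold $\theta_k$ forever. By (13),

$$V_P\ge\beta^{kL}\sum_{j=1}^k(\theta_{j-1}-\theta_j)\big(1-(1-p_{\theta_j})^L\big)r(\theta_j).$$

Let $\beta\to1$, then let $L\to\infty$, and then refine the partition.

**Proof of (c).** With only known projects, total surplus is at most $\bar Q(1)\le r(1)$ and the agent earns at least zero. No lottery guarantees more than $r(1)$.

Fix $z\in(0,r(1))$. By (3) and monotone convergence, there are a known project $a$ and a finite cap $\bar w$ such that

$$\eta=\mathbb E_a\min\{\bar w,[y-z]^+\}-c_a>0.$$

Contract $n$ pays this capped wage at dates $t<n$ and nothing later. Fix a technology and an optimal strategy for each $n$. Let $W^n\in[0,\bar w]$ be the agent's value, and let $q_n$ be the probability that he never receives a positive wage.

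Under contract $n+1$, he can imitate his strategy for contract $n$ through date $n-1$, with one change: instead of presenting for a zero wage, he discards and idles. If he is still active at date $n$, he tries $a$ and presents its prize. Hence

$$W^{n+1}\ge W^n+\beta^nq_n\eta.$$

Summing gives $\beta^N\sum_{n=1}^Nq_n\le\bar w/\eta$. The principal's receipt is always nonnegative, and it is at least $z$ whenever the wage is positive. Drawing $n$ uniformly from $\{1,\dots,N\}$ therefore guarantees at least

$$z\Big(\beta^N-\frac{\bar w}{N\eta}\Big).$$

Let $\beta\to1$, then $N\to\infty$, and then $z\uparrow r(1)$. ∎

### A.4 Proof of Proposition 3

The following lemma is also used for Theorem 3. For a continuous nondecreasing function $f$ on $[\underline\alpha,1]$ with $f(\underline\alpha)=0$, write

$$H(f)=\max_\alpha\sum_t\beta^t(\alpha_{t-1}-\alpha_t)f(\alpha_t)\le\int_{\underline\alpha}^1f(\theta)\,d\theta.$$

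**Lemma 3.** *Let $\varepsilon\in(0,1)$, and let $X_t,W_t\ge0$ for $t=0,\dots,N$. Suppose that, for all $t<N$ and all $\theta\in[\underline\alpha,1]$ with $f(\theta)\le X_t$,*

$$W_t-\beta W_{t+1}\ge(1-\varepsilon)\,\theta\,(X_t-\beta X_{t+1}).\tag{14}$$

*Then $X_0-W_0\le H(f)+\beta^NX_N+\varepsilon X_0$.*

*Proof.* For $t<N$, let $\alpha_t$ be the largest $\theta\in[\underline\alpha,\alpha_{t-1}]$ with $f(\theta)\le X_t$. Keep the schedule constant afterward. By continuity, $X_t=f(\alpha_t)$ whenever $\alpha_t<\alpha_{t-1}$. Apply (14) with $\theta=\alpha_t$, multiply by $\beta^t$, and sum. This gives $W_0\ge(1-\varepsilon)(X_0-Z)$, where

$$0\le Z=\sum_{t<N}\beta^t(\alpha_{t-1}-\alpha_t)X_t+\beta^N\alpha_{N-1}X_N\le H(f)+\beta^NX_N.$$

The claim follows. ∎

Restricting nature cannot lower the guarantee, so only the upper bound in Proposition 3 needs proof. Fix $w$, $N$, and $\varepsilon$. We build a simple technology backward from date $N$, adding nothing from $N$ onward.

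Let $W_t$ be the agent's value at date $t$. Let $X_t$ be the supremum, over his optimal strategies, of the expected presented prize discounted to date $t$. Given the technology after $t$, put $O=\max\{w_t(0),\beta W_{t+1}\}$. Put $x=\beta X_{t+1}$ if $\beta W_{t+1}\ge w_t(0)$, and $x=0$ otherwise.

If no costly known project is optimal at $t$, add nothing. Then $W_t=O$ and $X_t=x$, so (14) holds.

Otherwise, let $a$ be an optimal costly project and set

$$S=\{y:w_t(y)>O\},\qquad p=F_a(S),\qquad g=\mathbb E_a[w_t(y)-O]^+\ge c_a,\qquad q=1-(1-\varepsilon)c_a/g.$$

Add the free project that, with probability $q$, draws $y$ from $F_a$ and yields $y\mathbf 1_S$, and otherwise yields zero. It is strictly optimal because $qg>g-c_a$. Thus $W_t=O+qg$ and $X_t=q\,\mathbb E_a[y\mathbf 1_S]+(1-qp)x$. If $r(\theta)\le X_t$, then by (3),

$$(1-qp)(X_t-x)=q\,\mathbb E_a[(y-X_t)\mathbf 1_S]\le qc_a/\theta.$$

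Since $1-qp\ge(1-\varepsilon)c_a/g$ and $x\le\beta X_{t+1}$, it follows that

$$(1-\varepsilon)\theta(X_t-\beta X_{t+1})\le qg\le W_t-\beta W_{t+1}.$$

So (14) holds with $f=r$. All added projects have mean at most $\bar m$, so $X_t\le\bar m/(1-\beta)$. The principal earns at most $X_0-W_0$. Apply Lemma 3, and let $N\to\infty$ and $\varepsilon\to0$. ∎

### A.5 Proof of Theorem 3

All values in this proof include the factor $1-\beta$. The growth bound on wages makes expected discounted tail payoffs vanish uniformly over strategies, so dynamic programming applies as before.

**Step 1: The upper bound.** Fix $w$, $N$, and $\varepsilon\in(0,1)$. Let $U_t$ be the agent's value with only known projects after $t$ zero prizes. Let $\sigma_t$ be an optimal pure continuation strategy that, at every history, chooses a costly project whenever one is optimal. Denote its discounted output and cost by $M_t$ and $C_t$. Then

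$$M_t-C_t/\theta\le s(\theta)\qquad\text{for all }\theta.\tag{15}$$

Offer a program with free stages at dates $t<N$. With probability $1-p_t$, stage $t$ yields zero and the program proceeds to the next stage. With probability $p_t$, the agent privately observes a breakthrough. The current prize is then drawn from the first project of $\sigma_t$, and at every later date he is offered a free copy of the project that $\sigma_t$ prescribes.

A stage with $p_t=0$ and a copy of the idle project are both identified with the idle project. Any departure from the prescribed choice ends the program. Without a breakthrough, it ends at date $N$.

After a breakthrough, following the program is strictly optimal at each history. It yields the known-project value plus the remaining expected cost of $\sigma_t$, while a departure yields at most the known-project value. If the prescription is a copy of a costly project, the remaining cost is positive. If it is idle, every costly project is strictly suboptimal by the choice of $\sigma_t$.

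Choose the probabilities backward, starting from $W_N=U_N$ and $X_N=\bar m$. Given $W_{t+1}\ge U_{t+1}$, put

$$O_t=(1-\beta)w_t(0,\dots,0)+\beta W_{t+1},$$

$$W_t=p_t(U_t+C_t)+(1-p_t)O_t,\qquad X_t=p_tM_t+(1-p_t)\beta X_{t+1}.$$

If $O_t>U_t$, or if $\sigma_t$ begins by idling, set $p_t=0$. Then $W_t\ge U_t$, idling is strictly optimal, and (14) holds.

Otherwise $C_t>0$ and $O_t\le U_t$. Choose $p_t\in(0,1)$ so that $W_t=U_t+\varepsilon C_t$. The stage is then strictly optimal, and

$$W_t-O_t=\frac{p_t}{1-p_t}(1-\varepsilon)C_t,\qquad X_t-\beta X_{t+1}=\frac{p_t}{1-p_t}(M_t-X_t).$$

If $s(\theta)\le X_t$, then $M_t-X_t\le C_t/\theta$ by (15). So (14) holds with $f=s$.

The agent's value is $W_0$, and expected output is at most $X_0\le\bar m$. Lemma 3 bounds the principal's payoff by $H(s)+(\beta^N+\varepsilon)\bar m$. Hence $V_P^R\le H(s)\le\int_0^1s(\theta)\,d\theta$.

**Step 2: A bound for ladder contracts.** Consider a ladder with $1=\theta_{-1}\ge\theta_0\ge\theta_1\ge\dots\ge\underline\alpha$. Let $\gamma_j=1/\theta_j-1/\theta_{j-1}$, and let $\tau_j$ be the first date on rung $j$, with $\tau_j=\infty$ if it is never reached. Suppose the agent can secure $v_j$ with known projects on entering rung $j$. Every optimal strategy then satisfies

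$$(1-\beta)\,\mathbb E\sum_{t\ge\tau_j}\beta^tw_t\ge v_j\,\mathbb E\beta^{\tau_j}.$$

Multiply by $\gamma_j$ and sum over $j$. The principal's payoff is at least

$$\mathbb E\sum_j\Big[\beta^{\tau_j}\gamma_jv_j+(1-\beta)\sum_{\tau_j\le t<\tau_{j+1}}\beta^t\big(y_t-w_t/\theta_j\big)\Big].\tag{16}$$

**Step 3: Riskless known projects.** Let $\alpha$ attain $H(s)$. Set $\theta_j=\alpha_j$ and $B=0$. Define $z_j$ and $u_j$ by (5), with $s(\alpha_j)$ in place of $Q_j$. Identity (7) still holds, with $z_{-1}/\beta=H(s)$. Since $s(\alpha_j)$ is nonincreasing in $j$, we have $z_j\le s(\alpha_j)$.

A project attaining $s(\alpha_j)$ therefore always covers the coupon, and repeating it secures $v_j=u_j$. On rung $j$, the quantity $y_t-w_t/\theta_j$ equals $z_j$, except at the default date, when it is nonnegative. The $j$th bracket in (16) is thus at least

$$\beta^{\tau_j}\gamma_ju_j+z_j\big(\beta^{\tau_j}-\beta^{\tau_{j+1}-1}\big)=\beta^{\tau_j-1}z_{j-1}-\beta^{\tau_{j+1}-1}z_j.$$

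Since $\tau_0=0$ and $\tau_j\ge j$, these terms sum to $z_{-1}/\beta=H(s)$. This completes (a).

**Step 4: Risky known projects.** Fix a finite ladder $1=\theta_{-1}>\theta_0>\dots>\theta_k>\underline\alpha$. Set

$$z_j=\frac1{\theta_j}\sum_{i=j+1}^k(\theta_{i-1}-\theta_i)s(\theta_i),\qquad u_j=\theta_j\big(s(\theta_j)-z_j\big),\qquad B=(1-\beta)^{-1/2}.$$

Then $z_{j-1}=z_j+\gamma_ju_j$ and $z_j<s(\theta_j)$. Also $z_k=0$, so the last rung is never left.

Measure time from entry into rung $j$. Let $D$ be the number of dates spent there, and let $e_t$ denote arrears before any write-off. We have $e_0=0$, $0\le e_t\le B+z_j$, and

$$w_t/\theta_j=y_t-z_j+e_{t+1}-e_t.$$

Summation by parts gives

$$0\le\sum_{t<D}\beta^t(e_{t+1}-e_t)\le B+z_j.\tag{17}$$

Suppose the agent repeats a project $a$ attaining $s(\theta_j)$ until default, and idles afterward. The event $\{t<D\}$ is determined before date $t$. By the first inequality in (17), he therefore secures $v_j=u_j(1-\mathbb E\beta^D)$.

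Since $m_a>z_j$ and $y\ge0$, there is $\kappa>0$, independent of $\beta$, with $\mathbb E_ae^{\kappa(z_j-y)}\le1$. Default requires a sum of consecutive shortfalls $z_j-y_t$ to exceed $B$. For each starting date, the maximal inequality for nonnegative supermartingales bounds the probability of this event by $e^{-\kappa B}$. Summing over starting dates gives

$$\mathbb E\beta^D\le\frac{e^{-\kappa B}}{1-\beta}\longrightarrow0.$$

Hence $v_j\to u_j$ as $\beta\to1$. Also $(1-\beta)(B+z_j)\to0$. By the second inequality in (17), the $j$th bracket in (16) is at least

$$\beta^{\tau_j}z_{j-1}-\beta^{\tau_{j+1}}z_j-o(1),$$

uniformly over technologies and histories. The guarantee is therefore at least

$$z_{-1}-o(1)=\sum_{j=0}^k(\theta_{j-1}-\theta_j)s(\theta_j)-o(1).$$

Refining the partition and using Step 1 proves the limit in (b). The area strictly exceeds the largest rectangle, because $s$ is continuous and nondecreasing and is positive at the best linear share.

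**Step 5: Lotteries.** With only known projects, no lottery yields more than $s(1)$. Let $a$ attain $s(1)$, fix $\varepsilon\in(0,s(1)/2)$, and put $\mu=m_a-\varepsilon$. Under repeated use of $a$, the partial sums of $\mu-y_t$ tend to $-\infty$ almost surely. Choose $B>\mu$ so that, with probability at least $1/2$, they never exceed $B-\mu$.

Let $D_n$ be the first date $t$ with $\sum_{i<t}(\mu-y_i)>nB$. Contract $n$ pays the salary $c_a+\varepsilon$ before $D_n$ and nothing from then on. Fix a technology and an optimal strategy for each $n$. Let $W^n\in[0,c_a+\varepsilon]$ be the agent's value, and put $q_n=\mathbb E\beta^{D_n}$.

At $D_n$, the cumulative shortfall is at most $nB+\mu$. Under contract $n+1$, the agent can imitate his strategy for contract $n$ until $D_n$, use $a$ until $D_{n+1}$, and then idle. He earns $\varepsilon$ at each added date, and with conditional probability at least $1/2$ these dates never end. Therefore

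$$W^{n+1}\ge W^n+\varepsilon q_n/2,\qquad\text{so}\qquad\sum_{n=1}^Nq_n\le\frac{2(c_a+\varepsilon)}\varepsilon.$$

Summation by parts gives $\sum_{t<D_n}\beta^t(\mu-y_t)\le nB+\mu$ on every path. Drawing $n$ uniformly from $\{1,\dots,N\}$ thus guarantees at least

$$\big(s(1)-2\varepsilon\big)\Big(1-\frac{2(c_a+\varepsilon)}{N\varepsilon}\Big)-(1-\beta)(NB+\mu).$$

Let $\beta\to1$, then $N\to\infty$, and then $\varepsilon\to0$. This proves (c). ∎
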